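# What L1 Dropout Minimizes in Distance Metric Learning: A Sorted Norm and Half the Penalty

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Dropout on the learned metric has been proposed as a way to simulate $L_1$ regularization in distance metric learning (DML). After each gradient step of size $\eta$, an entry $m$ is erased with probability $\min\{1,\lambda\eta/|m|\}$. In expectation this is soft thresholding with penalty $\lambda$. In this paper, we ask which penalty the algorithm enforces over many steps, and find that the answer depends on how many entries share the signal. For the hinge loss and any fixed sequence of bounded triplets, we prove a regret bound in which a comparator spread over $\eta^{-\gamma}$ entries, $0\le\gamma\le1$, pays $\lambda/(1+\gamma)$ per unit of $L_1$ norm. The bound is asymptotic in $\eta$ and has a correction term that vanishes for integer features when $\lambda<1/2$. A general comparator pays a sorted $L_1$ norm with logarithmic weights, and we give a matching lower bound. As a consequence, in high dimension with redundant features, the algorithm solves the $L_1$ regularized problem with penalty $\lambda/2$ instead of $\lambda$.

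**Categories and Subject Descriptors:** I.2.6 [Artificial Intelligence]: Learning

**General Terms:** Algorithms, Theory

**Keywords:** Distance Metric Learning, Dropout, Sorted $L_1$ Norm

## 1. INTRODUCTION

Distance metric learning (DML) fits a $d\times d$ matrix under which each example is nearer to its own class than to other classes. With so many parameters, the choice of regularizer matters. Qian *et al.* [13] proposed to regularize by applying dropout to the matrix itself during stochastic gradient descent (SGD). One of their rules erases an entry with probability inversely proportional to its magnitude. They showed that one step of this rule equals soft thresholding in expectation. We call the rule *$L_1$ dropout*.

This identity does not tell us what the algorithm learns. An erased entry has to grow back from zero, and it is most likely to be erased again while it is small. The variance injected in one step is of order $\eta$, the same order as the shrinkage, so a small stepsize does not remove it. The convergence proof for dropout on the metric in [13] treats a constant dropout probability and the unregularized loss. To our knowledge, the penalty that $L_1$ dropout enforces in the long run has not been identified.

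In this paper, we show that the penalty is governed by the few entries that survive unusually long. The more entries carry a signal, the more such survivors there are, and the weaker the penalty becomes. Our contributions are as follows.

- We prove a regret bound that charges the comparator a sorted $L_1$ norm, with weights decreasing from $\lambda$ to $\lambda/2$. It requires no independence among the features or the triplets.
- We prove a matching lower bound for every comparator in the unit $L_1$ ball.
- We show that, when near-optimal metrics can be spread over the entries, $L_1$ dropout solves the $L_1$ regularized problem with exactly half the nominal penalty.

Section 2 reviews related work. Section 3 states the results, and Section 4 applies them to two examples. Section 5 concludes. The theorems are proved in the appendix.

## 2. RELATED WORK

SGD with deterministic soft thresholding has regret bounds in which the iterates and the comparator pay the same penalty $\lambda\|\cdot\|_1$ [5, 10]. Unbiased rounding of the iterates to a fine grid also preserves the regret of gradient descent [6], because its variance is of order $\eta^2$ per step. For $L_1$ dropout, the usual squared-distance argument charges $\lambda/2$ to the iterates and $\lambda$ to the comparator, which does not identify an objective. We determine the sharp charge to the comparator by bounding the time-averaged gradient, a quantity studied for online gradient descent in [1]. Sorted $L_1$ norms are known as explicit regularizers [2]. Here one arises from an algorithm that never sorts.

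Most analyses of dropout concern temporary masks, which leave the stored weights in place. Wager *et al.* [15] and LeJeune *et al.* [11] derive penalties from the expected masked loss, the latter for adaptive dropout probabilities. Clara *et al.* [4] and Chizat *et al.* [3] show that the dynamics can differ from what this expectation suggests. Permanent erasure is a form of stochastic resetting. Jolakoski [8] shows that resetting gradient flow at a constant rate gives ridge regression as the stationary mean for quadratic losses, and he also treats other renewal laws. For a single diffusing particle, power-law reset times produce transitions at the exponents 1 and 2 [12], and position-dependent rates can produce power-law tails [9]. The same two exponents underlie our constants $\lambda$ and $\lambda/2$. In our setting, however, many entries interact through an arbitrary sequence of losses, and the gradients react to the masks.

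Our proof borrows Pliss's selection of times from which a path stays above a line [14], and Zhang's construction of covers from mistake bounds [16].

## 3. THE PENALTY OF L1 DROPOUT

A triplet $(\mathbf x_i,\mathbf x_j,\mathbf x_k)$ presented at step $t$ defines
$$A_t=(\mathbf x_i-\mathbf x_j)(\mathbf x_i-\mathbf x_j)^\top-(\mathbf x_i-\mathbf x_k)(\mathbf x_i-\mathbf x_k)^\top,\qquad \ell_t(M)=[1+\langle A_t,M\rangle]_+ .$$
We allow arbitrary symmetric matrices $A_t$. Entries are indexed by $e$, and $\|M\|_1=\sum_e|M_e|$. Algorithm 1 is the method of [13, Section 3.1.2], whose parameter $q$ is our $\lambda\eta$. Like the theorems in [13], our results concern the average $\bar M$ before the final projection onto the positive semidefinite (PSD) cone.

**Algorithm 1** SGD with $L_1$ Dropout

1. **Input:** symmetric $M_0$, number of iterations $T$, stepsize $\eta$, nominal penalty $\lambda$
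2. **for** $t=1,\dots,T$ **do**
   - Set $b_t=1$ if $\ell_t(M_{t-1})>0$, and $b_t=0$ otherwise.
   - Set $g_t=-b_tA_t$ and $M'_t=M_{t-1}+\eta g_t$.
   - Draw a symmetric matrix $\xi_t$ with independent uniform $[0,1]$ entries on and above the diagonal.
   - Set $M_{t,e}=0$ if $\xi_{t,e}|M'_{t,e}|\le\lambda\eta$, and $M_{t,e}=M'_{t,e}$ otherwise.
3. **return** $\bar M=\frac1T\sum_{t=0}^{T-1}M_t$

### 3.1 Sorted L1 Norm

We begin with a heuristic. Suppose that $g_{t,e}$ averages $\mu>0$. Then $k$ steps after its last erasure, the entry has size about $\eta\mu k$ and is erased with probability about $\alpha/k$, where $\alpha=\lambda/\mu$. It therefore survives $k$ steps with probability about $k^{-\alpha}$. For $1<\alpha<2$, it has size of order one during a fraction $\eta^{\alpha-1}$ of the time. A group of $\eta^{-\gamma}$ such entries has total mass $\eta^{\alpha-1-\gamma}$, which diverges when $\mu>\lambda/(1+\gamma)$. Since the mass of the learned metric stays bounded, the gradients must adjust to respect this threshold.

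This suggests the following norm. Let $L=\lceil1/\eta\rceil$, and let $|U|_{(1)}\ge|U|_{(2)}\ge\cdots$ be the sorted magnitudes of the entries of $U$. Define
$$\|U\|_w=\sum_{k=1}^{d^2}w_k|U|_{(k)},\qquad w_k=\frac1{1+\gamma_k},\qquad \gamma_k=\min\Big\{1,\frac{\log k}{\log L}\Big\}.$$
We also write
$$\Delta=\frac{\|M_0\|_F^2}{2\eta T}+\frac{\eta}{2T}\sum_{t=1}^T\|A_t\|_F^2,\qquad \nu=\max_e\frac{\#\{t:\lambda/2<|A_{t,e}|\le2\lambda\}}{T}.$$
The quantity $\Delta$ is the familiar error term of SGD. For integer features and $\lambda<1/2$, we have $\nu=0$.

**THEOREM 1.** *For all $\lambda,G,\epsilon>0$ there is $\eta_0>0$ with the following property. Let $A_1,\dots,A_T$ be any fixed symmetric matrices with $|A_{t,e}|\le G$. Assume $\eta\le\eta_0$, $d\le1/\eta$, $\eta T\ge1/\eta_0$ and $\Delta\le1$. Then, for every symmetric $U$,*
$$\frac1T\sum_{t=1}^TE\Big[\ell_t(M_{t-1})+\frac\lambda2\|M_t\|_1\Big]\le\frac1T\sum_{t=1}^T\ell_t(U)+\lambda\|U\|_w+(2\lambda\nu+\epsilon)\|U\|_1+\Delta .$$

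The proof is in Appendix A. It handles two effects that the heuristic ignores: the gradients may oscillate on every time scale, and they depend on which entries have survived. Some term like $\nu$ is necessary, because the iterates never leave $M_0=0$ if all $|A_{t,e}|\le\lambda$.

### 3.2 Optimality of the Weights

From now on the $A_t$ are i.i.d., and $f(M)=E[\ell_t(M)]$. This includes sampling from a training set. Theorem 1 applies after conditioning on the sample. Since $E[\ell_t(M_{t-1})]=E[f(M_{t-1})]$ and $f$ is convex, it gives an upper bound on $E[f(\bar M)]$.

**THEOREM 2.** *Fix $0<\lambda<1/2$ and $0<\epsilon<1$. Let $M_0=0$ and $\eta d^2\to0$. For every symmetric $U$ with $\|U\|_1\le1$, there is a distribution on symmetric matrices with entries in $\{-1,0,1\}$ such that, uniformly in $U$ and $T$,*
$$E\|\bar M\|_1=o(1)\qquad\text{and}\qquad E[f(\bar M)]\ge f(U)+(1-\epsilon)\lambda\|U\|_w-o(1).$$
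*For $U=\mathbf 1\mathbf 1^\top/d^2$, these matrices come from triplets with binary features.*

The proof is in Appendix B. Here $\nu=0$ and $\Delta\to0$. Thus $\lambda\|U\|_w$ is asymptotically the exact worst-case charge for each such $U$.

### 3.3 Half the Penalty

The two sides of Theorem 1 carry the same penalty when $U$ is spread out. Let
$$F(M)=f(M)+\frac\lambda2\|M\|_1 .$$
We call a sequence of problems with $d\to\infty$ *redundant* if there are symmetric matrices $U=U_d$ with $F(U)-\min F\to0$ and $\max_e|U_e|\le d^{-2+o(1)}$.

**COROLLARY 1.** *Consider a redundant sequence of problems with uniformly bounded integer features. Fix $0<\lambda<1/2$ and take $M_0\in\{0,I\}$. If $\eta=d^{-2-o(1)}$, $\eta d^2\to0$ and $\eta T/d\to\infty$, then*
$$E[F(\bar M)]-\min F\to0 .$$

PROOF. We have $\nu=0$ and $\Delta\to0$. Since $F(0)=1$, the norm $\|U\|_1$ is bounded. For each fixed $\sigma\in(0,1)$,
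$$\|U\|_w\le L^{1-\sigma}\max_e|U_e|+\frac{\|U\|_1}{2-\sigma},$$
and the first term tends to zero. Hence $\|U\|_w\le\frac12\|U\|_1+o(1)$. By convexity, the left side of Theorem 1, averaged over the sample, is at least $E[F(\bar M)]-\lambda d/(2T)$. The claim follows because $\epsilon$ is arbitrary. □

For instance, one may take $\eta=1/(d^2\log d)$. For dense features, this is within a logarithmic factor of the largest stepsize that keeps $\Delta$ bounded.

## 4. EXAMPLES

### 4.1 Random Binary Features

Fix $n$ training examples and a set of triplets. Draw $d$ features independently from any fixed distribution on $\{0,1\}^n$, as random hashing does. Almost surely, every pattern of positive probability occurs $\Omega(d)$ times as $d\to\infty$.

Group the entries $(i,j)$ by the patterns of features $i$ and $j$. Each $A_t$ is constant on each group. Averaging a minimizer of $F$ within the groups therefore preserves $f$ and does not increase the $L_1$ norm. The resulting minimizer has entries of size $O(d^{-2})$, so the problems are redundant. For every such training set, Corollary 1 shows that $L_1$ dropout solves the problem with penalty $\lambda/2$.

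### 4.2 Comparison with Soft Thresholding

Fix $\lambda<1/2$. Present the triplet $(\mathbf0,\mathbf0,\mathbf1)$ with probability $\mu$, and $(\mathbf0,\mathbf1,\mathbf1)$ otherwise. Then
$$f(M)=1-\mu+\mu\Big[1-\sum_eM_e\Big]_+ .$$
Soft thresholding minimizes $f+\lambda\|\cdot\|_1$. In every dimension, the minimizer is zero when $\mu<\lambda$.

Now run $L_1$ dropout from $M_0=0$, with $d^2=\eta^{-\gamma+o(1)}$, $\eta d^2\to0$ and $\eta T\to\infty$. If $\mu<\lambda/(1+\gamma)$, the argument of Appendix B gives $E\|\bar M\|_1\to0$. If $\mu>\lambda/(1+\gamma)$, Theorem 1 with $U=\mathbf1\mathbf1^\top/d^2$ gives
$$\limsup E[f(\bar M)]\le1-\mu+\frac{\lambda}{1+\gamma}<f(0).$$
So copying a feature changes whether it is learned, as Table 1 shows.

**Table 1:** The signal strength $\mu$ above which a nonzero metric is learned.

| | $d$ fixed | $d^2=\eta^{-1/2}$ | $d^2=\eta^{-1+o(1)}$ |
|---|---|---|---|
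| Soft thresholding | $\lambda$ | $\lambda$ | $\lambda$ |
| $L_1$ dropout | $\lambda$ | $2\lambda/3$ | $\lambda/2$ |

This example also shows that the coefficient $\lambda/2$ on the left of Theorem 1 is optimal. Suppose that it could be replaced by $\lambda'>\lambda/2$, and take $\gamma=1$ and $\lambda/2<\mu<\min\{\lambda',1\}$. Since $f(M)\ge1-\mu\|M\|_1$, the bound with $U=0$ would force $E\|\bar M\|_1\to0$. This contradicts the last display.

## 5. CONCLUSION

In this paper, we determined the worst-case price that $L_1$ dropout charges a comparator. It is a sorted $L_1$ norm, and on redundant problems the algorithm minimizes the $L_1$ regularized loss with half the nominal penalty. To reproduce a given penalty in that regime, the dropout parameter should be doubled.

The results are asymptotic in the stepsize and do not describe the setting $\eta=1$ used in the experiments of [13]. Without redundancy, each side of Theorem 1 is optimal, but we do not claim that the algorithm minimizes a single objective. The effect of the PSD projection remains open, as does the structured variant in [13], whose off-diagonal dropout probability decays quadratically.

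## APPENDIX

## A. PROOF OF THEOREM 1

The main step concerns one window of $L$ iterations, with entries measured in units of $\eta$. Consider at most $L^2$ coordinates, a fixed initial vector $z_0$, and fixed vectors $a_1,\dots,a_L$ with $|a_{t,e}|\le G$. The *coins* $\xi_{t,e}$ are independent and uniform on $[0,1]$, and $b_t\in\{0,1\}$ is any function of the coins before time $t$.

Put $z'_t=z_{t-1}+b_ta_t$. Coordinate $e$ is *erased* at time $t$, so that $z_{t,e}=0$, if $\xi_{t,e}|z'_{t,e}|\le\lambda$. Otherwise $z_{t,e}=z'_{t,e}$. Write
$$S_e(t)=\sum_{u=1}^tb_ua_{u,e},\qquad n_e=\#\{t\le L:\lambda/2<|a_{t,e}|\le2\lambda\}.$$

**PROPOSITION 1.** *Fix $\lambda,G>0$, $\gamma\in(0,1)$ and $\beta>\lambda/(1+\gamma)$. Call $e$ driven if $S_e(L)\ge\beta L+2\lambda n_e$. There are $\kappa>0$ and $L_0$, depending only on these four constants, such that the following holds for $L\ge L_0$. With probability at least $1-1/L$, either fewer than $L^\gamma$ coordinates are driven, or*
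$$\|z_0\|_1+\frac1L\sum_{t=1}^L\|z_t\|_1\ge L^{1+\kappa}.$$

We deduce the theorem in A.1 and prove the proposition in A.2–A.4.

### A.1 Reduction to Proposition 1

If $M'_{t,e}=m$, then
$$E\big[M_{t,e}^2+\lambda\eta|M_{t,e}|\ \big|\ M'_t\big]=[m^2-\lambda^2\eta^2]_+\le m^2 .$$
Also, $\langle g_t,M_{t-1}\rangle=b_t-\ell_t(M_{t-1})$. Expanding $\|M'_t\|_F^2$ and summing over $t$ gives
$$\frac{E\|M_T\|_F^2}{2\eta T}+\frac1T\sum_{t=1}^TE\Big[\ell_t(M_{t-1})+\frac\lambda2\|M_t\|_1\Big]\le\frac1T\sum_{t=1}^TE[b_t]+\Delta\le2 .\tag{1}$$
Let $\bar g=\frac1T\sum_tg_t$. Since $b_t\le\ell_t(U)+\langle g_t,U\rangle$, the theorem follows from (1) and the rearrangement inequality once we show
$$|E\bar g|_{(k)}\le\lambda w_k+2\lambda\nu+\epsilon\qquad\text{for all }k.\tag{2}$$
Set $\sigma=\min\{1/4,\ \epsilon/(4\lambda+2)\}$.

*Case $\gamma_k<2\sigma$.* Dropout changes the expectation of an entry by at most $\lambda\eta$ per step. By (1) and $\Delta\le1$,
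$$|E\bar g_e|\le\lambda+\frac{E|M_{T,e}|+|M_{0,e}|}{\eta T}\le\lambda+\frac4{\sqrt{\eta T}} .$$
As $\lambda\le\lambda w_k+2\lambda\sigma$, this gives (2) when $\eta_0$ is small.

*Case $\gamma_k\ge2\sigma$.* Let $\gamma$ be the multiple of $\sigma$ in $(\gamma_k-2\sigma,\gamma_k-\sigma]$, and put $\beta=\lambda/(1+\gamma)+\sigma$. Then $k\ge L^{\gamma+\sigma}$ and $\beta\le\lambda w_k+\epsilon/2$.

For each $1\le t\le T-L$, condition on the first $t$ steps. Apply Proposition 1 to the upper triangles of $z_u=\pm M_{t+u}/\eta$, with $a_u=\mp A_{t+u}$. Call the window $(t,t+L]$ *regular* if the conclusion holds for both signs and
$$\|M_t\|_1+\frac1L\sum_{u=1}^L\|M_{t+u}\|_1<L^\kappa .$$
By (1), $\frac1T\sum_tE\|M_t\|_1\le4/\lambda$. Markov's inequality then bounds the expected number of irregular windows by $T(2/L+8L^{-\kappa}/\lambda)$. In a regular window, all but at most $4L^\gamma$ matrix entries satisfy $|S_e(L)|<\beta L+2\lambda n_e$.

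Each step lies in at most $L$ windows, and all but at most $2L$ steps lie in exactly $L$. Averaging over the windows, and over the $k$ entries where $|E\bar g|$ is largest, yields
$$|E\bar g|_{(k)}\le\beta+2\lambda\nu+G\Big(4L^{-\sigma}+\frac2L+\frac{8L^{-\kappa}}\lambda+\frac{2L}T\Big).$$
Only finitely many values of $\gamma$ occur, so one sufficiently small $\eta_0$ gives (2) for all $k$. □

### A.2 Preliminaries

We may assume $\beta\le G$, since otherwise no coordinate is driven. Choose $\alpha\in(1,1+\gamma)$ with $\lambda/\alpha<\beta$, and set
$$\kappa=\frac{1+\gamma-\alpha}2,\qquad J=\Big\lceil\frac2\kappa\Big\rceil,\qquad\delta=\min\Big\{\frac\lambda8,\frac{\beta-\lambda/\alpha}{2J+3}\Big\},$$
$$\beta_*=\beta-\delta,\qquad\beta_j=\beta-(2j+3)\delta,\qquad\rho=\frac\delta{10G},\qquad R=\frac{32G^2}{\beta_*\delta}.$$
Thus $\beta_j\ge\lambda/\alpha>\lambda/2$ for $0\le j\le J$, and $2\delta\le\beta_*/2$. All implicit constants below depend only on $\lambda,G,\gamma,\beta$, and $L$ is large.

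The first lemma limits how much the feedback $b$ can vary the paths $S_e$.

**LEMMA 1.** *For each $0\le t\le L$ there is a deterministic set $\mathcal V_t$ of arrays $v=(v_e(u))$, with $\log|\mathcal V_t|=O(\log^2L)$, such that for every $b\in\{0,1\}^L$ some $v\in\mathcal V_t$ satisfies*
$$|S_e(u)-S_e(t)-v_e(u)|\le\delta|u-t|\qquad\text{for all }e\text{ and }0\le u\le L.$$

We say that such a $v$ *fits*.

PROOF. Fix an interval of $k$ steps, and regard the restrictions of $b$ and $a_e=(a_{u,e})_u$ to it as vectors in $\mathbb R^k$. Start from $h=0$. While some $e$ has $|\langle b-h,a_e\rangle|>\delta k/2$, add $\pm\delta a_e/(2G^2)$ to $h$, using the sign of that inner product.

Each update lowers $\|b-h\|_2^2$ by at least $\delta^2k/(4G^2)$, and its initial value is at most $k$. So there are at most $4G^2/\delta^2$ updates. As $b$ varies, the final $h$ takes at most $(2L^2+1)^{4G^2/\delta^2}$ values, and $\langle h,a_e\rangle$ is within $\delta k/2$ of $\langle b,a_e\rangle$ for all $e$.

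Apply this to the $O(\log L)$ intervals in the window that start or end at $t$ and have length $\lceil(1+\delta/(2G))^m\rceil$ for some integer $m\ge0$. For $u\ne t$, use the longest of them that lies between $t$ and $u$, with a minus sign if $u<t$. The omitted steps contribute at most $\delta|u-t|/2$. Finally, set $v_e(t)=0$. □

The second lemma is deterministic. Its first property is that of Pliss [14].

**LEMMA 2.** *If $e$ is driven, then at least $\rho L$ times $s\in[\rho L,(1-\rho)L]$ have the following properties.*

1. *$S_e(u)-S_e(s)\ge\beta_*(u-s)$ for all $u\in[s,L]$.*
2. *$a_{s+1,e}>2\lambda$.*
3. *At most $R$ integers $m\ge0$ are rough for $s$. Here $m$ is rough if $S_e(s)-S_e(s-k)<\beta_*k/2$ for some $k\le s$ with $2^m\le k<2^{m+1}$.*

PROOF. Let $X(u)=S_e(u)-\beta_*u$ and $Y(s)=\min_{s\le u\le L}X(u)$. The set $H=\{s<L:X(s)=Y(s)\}$ consists of the times before $L$ with property 1.

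The function $Y$ rises by at least $\delta L+2\lambda n_e$ in total, and $Y(s+1)=Y(s)$ for $s\notin H$. For $s\in H$ we have $b_{s+1}=1$, $a_{s+1,e}\ge\beta_*>\lambda/2$, and $Y(s+1)-Y(s)\le a_{s+1,e}$. The times in $H$ that fail property 2 thus contribute at most $2\lambda n_e$. Hence at least $\delta L/G=10\rho L$ times have properties 1 and 2.

Call a maximal interval of integers in $[0,L)\setminus H$ a *gap*. Suppose that $m$ is rough for $s\in H$, with witness $k$. Then $X(s-k)>X(s)+\beta_*k/2$. The increments of $X$ have modulus at most $2G$, so $X(u)>X(s)$ for all integers
$$s-k\le u\le s-k+\frac{\beta_*k}{4G}.$$
These times precede $s$, and so lie outside $H$. Thus $s$ is among the $2^{m+1}$ integers following a gap $\Gamma$ with $2^m\le4G|\Gamma|/\beta_*$.

Summing over $m$, a gap $\Gamma$ accounts for at most $16G|\Gamma|/\beta_*$ such pairs $(s,m)$. There are therefore at most $16GL/\beta_*$ pairs in total, and at most $5\rho L$ times in $H$ fail property 3. Restricting the range of $s$ removes at most $2\rho L+2$ more times. □

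We also use a sampling bound. If $Z$ is a sum of independent indicators, then $E[\exp(-Z)]\le\exp(-E[Z]/2)$. Hence
$$Z\ge\tfrac12E[Z]-\log^3L\tag{3}$$
except with probability at most $\exp(-\log^3L)$. In A.3 and A.4 we apply (3), sometimes conditionally on the past, to $\exp(O(\log^2L))$ sums in total. With probability at least $1-1/L$, all these inequalities hold together, and we work on that event. They cover every array $v$. We may therefore select a fitting array afterwards, although that choice depends on the future.

### A.3 Starting the Growth

Suppose that at least $L^\gamma$ coordinates are driven. If at least $L^\gamma/2$ coordinates have $|z_{0,e}|>L$, the proposition holds because $\kappa<\gamma$. So assume that at least $L^\gamma/2$ driven coordinates have $|z_{0,e}|\le L$.

Let $\theta=\lfloor(\rho L/8)^{1/J}\rfloor$. Call $e$ *$j$-safe at time $t$* if
$$z_{t,e}+S_e(u)-S_e(t)\ge\beta_j(\theta^j+u-t)\qquad\text{for all }u\in[t,L].$$
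Let $N_j(t)$ be the number of such coordinates. Put $T_0=\lfloor(1-\rho)L\rfloor+1$ and $T_{j+1}=T_j+2\theta^{j+1}$, so that $T_J\le L$. Write $N_j=\sum_{t=1}^{T_j}N_j(t)$. We first bound $N_0$ from below.

Fix $s\in[\rho L,(1-\rho)L]$ and $v\in\mathcal V_s$. Let $B_e$ be the set of $m\ge0$ such that $v_e(s-k)>-\delta k$ for some $k\le s$ with $2^m\le k<2^{m+1}$. Let $K(s,v)$ be the deterministic set of coordinates satisfying
$$|z_{0,e}|\le L,\qquad a_{s+1,e}>2\lambda,\qquad|B_e|\le R,\qquad v_e(u)\ge(\beta_*-\delta)(u-s)\ \text{ for all }u\ge s.$$
Call $e\in K(s,v)$ *selected* if its coins satisfy three conditions:

- (a) Some $t\in(0,s]$ has $\xi_{t,e}\le\lambda/((G+1)L)$.
- (b) For each $m\in B_e$, some $t\in(s-2^m,s]$ has $\xi_{t,e}\le\lambda/(2^{m+1}G)$.
- (c) $\xi_{s+1,e}>1/2$.

Harris's inequality [7] states that decreasing events of independent variables are positively correlated. It applies to the events in (a) and (b), and (c) is independent of them. So the members of $K(s,v)$ are selected independently, each with probability at least
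$$p_0=\frac12\Big(1-\exp\frac{-\lambda\rho}{G+1}\Big)\Big(1-\exp\frac{-\lambda}{2G}\Big)^R .$$
By (3), at least $p_0|K(s,v)|/2-\log^3L$ of them are selected.

Now take a fitting $v$. We claim that each selected $e$ is $0$-safe at time $s+1$. Since $|z'_{t,e}|\le(G+1)L$ throughout, (a) forces an erasure in $(0,s]$. Let $s-k$ be the last erasure up to time $s$, so that $z_{s,e}=S_e(s)-S_e(s-k)$. If $k=0$, then $z_{s,e}=0$.

Otherwise, let $2^m\le k<2^{m+1}$. On $(s-k,s]$ we have $|z'_{t,e}|<2^{m+1}G$. If $m$ belonged to $B_e$, condition (b) would force a later erasure. So $m\notin B_e$, which gives $v_e(s-k)\le-\delta k$ and hence $z_{s,e}\ge0$.

In both cases $z_{s,e}\ge0$. Membership in $K(s,v)$ also gives $S_e(u)-S_e(s)\ge\beta_0(u-s)$ for $u\ge s$. In particular, $b_{s+1}=1$ and $z'_{s+1,e}>2\lambda$. By (c), the coordinate survives step $s+1$, and the claim follows.

For a fitting $v$, every $m\in B_e$ is rough for $s$, because $2\delta\le\beta_*/2$. Thus $K(s,v)$ contains every $e$ with $|z_{0,e}|\le L$ for which $s$ has the properties in Lemma 2. Summing over $s$, we obtain
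$$N_0\ge\frac{p_0\rho}4L^{1+\gamma}-L\log^3L=\Omega(L^{1+\gamma}).\tag{4}$$

### A.4 Growth Across Scales

Fix $j<J$ and put $r=\theta^j$. Let $\pi(n)=\prod_{k=1}^n\big(1-\frac\alpha{r+k}\big)$. Since $\alpha/(r+k)\le\alpha/2<1$, taking logarithms gives a constant $C$, depending only on $\alpha$, with
$$C^{-1}(1+n/r)^{-\alpha}\le\pi(n)\le C(1+n/r)^{-\alpha}.$$
Since $\alpha>1$, we can choose an integer $W$ with $4C^3\sum_{m\ge1}(mW)^{-\alpha}\le1/2$.

Fix $t^*\le T_{j+1}$. Its *starting times* are the times $t=t^*-\theta r-mWr$, for integers $0\le m<\theta/W$, that lie in $[1,T_j]$. They satisfy $\theta r\le t^*-t<2\theta r$. For a starting time $t$, define the event
$$\mathcal E_e(t)=\Big\{\xi_{u,e}>\frac\alpha{r+u-t}\ \text{ for all }u\in(t,t^*]\Big\},$$
which has probability $\pi(t^*-t)$. If $t'>t$ is another starting time, its conditions are the stronger ones on $(t',t^*]$. Therefore
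$$\Pr[\mathcal E_e(t)\cap\mathcal E_e(t')]=\pi(t'-t)\,\pi(t^*-t')\le4C^2\,\pi(t'-t)\,\pi(t^*-t).$$
To avoid counting a coordinate twice, we use the disjoint events
$$\mathcal E^\circ_e(t)=\mathcal E_e(t)\setminus\bigcup_{t'>t}\mathcal E_e(t'),$$
where the union is over starting times. By the choice of $W$, each has probability at least $\pi(t^*-t)/2\ge2c\,\theta^{-\alpha}$, for a constant $c>0$.

For $v\in\mathcal V_t$, let
$$K_j(t,v)=\{e:\ z_{t,e}+v_e(u)\ge\beta_j(r+u-t)-\delta(u-t)\ \text{ for all }u\in[t,L]\}.$$
This set is determined by the coins up to time $t$. The events $\mathcal E^\circ_e(t)$ use only later coins and are independent across $e$. By (3), at least $c\,\theta^{-\alpha}|K_j(t,v)|-\log^3L$ members of the set satisfy $\mathcal E^\circ_e(t)$.

Take a fitting $v$. Then $K_j(t,v)$ contains all coordinates that are $j$-safe at $t$, and each of its members satisfies
$$z_{t,e}+S_e(u)-S_e(t)\ge\beta_{j+1}(r+u-t)\qquad\text{for all }u\in[t,L].$$
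Since $\alpha\beta_{j+1}\ge\lambda$, a member that satisfies $\mathcal E_e(t)$ is not erased during $(t,t^*]$. As $t^*-t\ge\theta^{j+1}$, it is $(j+1)$-safe at $t^*$. By disjointness,
$$N_{j+1}(t^*)\ge\sum_t\big(c\,\theta^{-\alpha}N_j(t)-\log^3L\big),$$
where the sum is over the starting times of $t^*$. Each $t\in[1,T_j]$ is a starting time for exactly $\lceil\theta/W\rceil$ values of $t^*$. Hence
$$N_{j+1}\ge\lceil\theta/W\rceil\big(c\,\theta^{-\alpha}N_j-L\log^3L\big).\tag{5}$$

We now show by induction that $N_j=\Omega(L^{1+\gamma}\theta^{j(1-\alpha)})$ for $j\le J$. The case $j=0$ is (4). Given the bound for $j$, the inequality $\theta^J\le L$ yields
$$\theta^{-\alpha}N_j=\Omega(L^{1+2\kappa-2/J})=\Omega(L^{1+\kappa}).$$
So the subtracted term in (5) is negligible, and the bound for $j+1$ follows.

A coordinate that is $J$-safe at time $t$ has $z_{t,e}\ge\beta_J\theta^J$, and $\theta^J=\Omega(L)$. Therefore
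$$\frac1L\sum_{t=1}^L\|z_t\|_1\ge\frac{\beta_J\theta^JN_J}L=\Omega(L^{\gamma+2-\alpha})=\Omega(L^{1+2\kappa}).$$
This proves Proposition 1 and completes the proof of Theorem 1. □

## B. PROOF OF THEOREM 2

Let $r_e=\#\{e':|U_{e'}|\ge|U_e|\}$ and $\mu_e=(1-\epsilon)\lambda w_{r_e}$. At each step, draw one uniform variable $\omega_t\in[0,1]$ and put
$$A_{t,e}=-\operatorname{sign}(U_e)\,\mathbf 1[\omega_t\le\mu_e].$$
This matrix is symmetric. For $U=\mathbf1\mathbf1^\top/d^2$, it is generated by the triplets of Section 4.2.

Every entry of $M_t$ is zero or has the sign of the corresponding entry of $U$. Fix $e$ and put $z_t=|M_{t,e}|/\eta$, which is an integer. The gradient step gives $z'_t\in\{z_{t-1},z_{t-1}+1\}$, and an increase has conditional probability at most $\mu_e$. Only this upper bound on the probability is used to bound $E\|\bar M\|_1$. An increase requires a positive loss with $A_{t,e}\ne0$, and hence $\eta z_{t-1}<1$. Therefore $z_t\le L$ for all $t$.

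Let $\alpha=\min\{2,(1+\epsilon)/w_{r_e}\}$. Then $1<\alpha\le2$ and $\alpha\mu_e\le(1-\epsilon^2)\lambda$. Since $z'_t$ is an integer and $\lambda<1$,
$$E[z_t^\alpha\mid z'_t]=(z'_t)^\alpha-\lambda(z'_t)^{\alpha-1}.$$
Using $z'_t\ge z_{t-1}$ and $(z+1)^\alpha\le z^\alpha+\alpha z^{\alpha-1}+2$, we obtain
$$E[z_t^\alpha]\le E[z_{t-1}^\alpha]-\epsilon^2\lambda E[z_{t-1}^{\alpha-1}]+2 .$$
Thus $\frac1T\sum_{t<T}E[z_t^{\alpha-1}]\le2/(\epsilon^2\lambda)$. We have $z_t\le L^{2-\alpha}z_t^{\alpha-1}$, and eventually $\eta L\le2$ and $r_e\le d^2\le L$. It follows that
$$E|\bar M_e|\le\frac{4L^{1-\alpha}}{\epsilon^2\lambda}\le\frac4{\epsilon^2\lambda}\Big(\frac1L+\frac{L^{-\epsilon}}{r_e}\Big).$$
Since $\sum_e1/r_e\le1+\log L$ and $d^2/L\to0$, we get $E\|\bar M\|_1=o(1)$. Consequently,
$$E[f(\bar M)]\ge1-E\|\bar M\|_1=1-o(1).$$

On the other hand, $\|U\|_1\le1$ gives $f(U)=1-(1-\epsilon)\lambda\sum_ew_{r_e}|U_e|$. It remains to account for ties. Consider a block of equal magnitudes that ends at rank $r$. For ranks $k$ in the block, $w_k-w_r\le\log(r/k)/\log L$. The average of $\log(r/k)$ over the block is at most $\frac1r\sum_{k\le r}\log(r/k)\le1$. Hence
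$$\sum_ew_{r_e}|U_e|\ge\|U\|_w-\frac1{\log L},$$
and the theorem follows. □
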